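# On Iterative Fitting Without Proportionality: Limit of the $L_1$-Error and Accumulation Points

Claude

*Autonomous unpublished manuscript*

The $L_1$-error of the Iterative Proportional Fitting procedure is known to decrease to a value of max-flow min-cut type. We show that this does not depend on proportionality. Let every cell of a table be a continuous nondecreasing function of the difference between a row parameter and a column parameter. Let the marginals have equal totals and be attainable one at a time. Then alternate fitting of rows and columns drives the $L_1$-error to a cut value, whether or not a fitted table exists. This follows from a theorem on continuous, balanced, shift-invariant systems with the substitution property, whose coordinates are fitted in rounds of bounded length. The theorem holds when the system is a gradient or the moves are damped, and can fail when neither is true. For tables whose cell functions are strictly increasing or constant, and whose marginals are nondegenerate, the even-step and the odd-step tables converge.

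*AMS subject classification.* 62H17; 90C25; 90C35.

*Key words and phrases.* Matrix scaling, generalized raking, coordinate relaxation, minimum cut, matroid intersection.

## 1. Introduction

The Iterative Proportional Fitting (IPF) procedure starts from a nonnegative $k\times\ell$ matrix $A$ without zero rows or columns. It alternately rescales rows and columns to positive marginals $r$ and $s$, with $r_+=s_+$. Let $f_t$ be half the sum of the absolute deviations of the row and column sums from their marginals after step $t$. The main theorem of Pukelsheim and Simeone (2009, Theorem 3) states that

$$\lim_{t\to\infty}f_t=\max_I\big(r_I-s_{J_A(I)}\big),\tag{1}$$

where $J_A(I)$ is the set of columns having a positive weight in some row of $I$.

The scaled weights have the form $a_{ij}e^{x_i-x_j}$. We replace them by

$$b_{ij}(x)=\varphi_{ij}(x_i-x_j),$$

where each *link* $\varphi_{ij}:\mathbb R\to\mathbb R$ is continuous and nondecreasing. A link may be bounded, flat in places, or negative. Write $\underline b_{ij}$ and $\overline b_{ij}$ for its infimum and supremum. Provided that $r_+=s_+$ and that each single row and column can be fitted, we prove

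$$\lim_{t\to\infty}f_t=\max_{I,J}\Big(r_I-s_J-\overline b_{I\times J'}+\underline b_{I'\times J}\Big),\tag{2}$$

with $I$ ranging over row subsets and $J$ over column subsets. Thus the limit depends on the links only through their bounds. For exponential links, (2) reduces to (1).

Our main theorem needs no table at all. It concerns systems of residuals in which raising one parameter cannot raise the residual of another. In one instance the limit is given by the matroid intersection formula. With damped moves, the theorem also covers systems that are not the gradient of any objective function.

### 1.1. The literature on proportional fitting

Much is now known about the IPF procedure when no fit exists. Gietl and Reffel (2013) proved that the even steps and the odd steps converge, using the alternating minimization theory of Csiszár and Tusnády (1984). Aas (2014) described the two limits. Further proofs and characterizations are due to Brossard and Leuridan (2018) and Baradat and Ventre (2022).

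Hayashi, Hirai and Sakabe (2022) related the limits to the principal partition of a polymatroid, and showed that the marginals converge at rate $O(t^{-1/2})$. Wang (2026a) obtained the sharp rate $O(1/t)$ when the limit in (1) is zero. Wang (2026b) gave rate estimates when it is positive.

All of these results concern the exponential link, and their proofs use its multiplicative or entropic structure. For that link our statements are known. What we add is their validity without such structure.

### 1.2. The literature on nonproportional fitting

Other links occur in survey calibration (Deville, Särndal and Sautory 1993) and in the balancing of tables with negative entries (Junius and Oosterhaven 2003). Fitting one row or column at a time is the relaxation method of Bregman (1967) and of Bertsekas, Hosein and Tseng (1987). Rheinboldt (1970) studied it for systems with the substitution property. Those convergence theorems concern problems that have a solution.

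For problems without a solution, the closest results known to us treat other iterations. Baillon, Bruck and Reich (1978) consider averaged nonexpansive maps, and Bauschke and Borwein (1994) consider projections in Hilbert space. Hirai and Sakabe (2024) show that gradient descent on a convex function with Lipschitz gradient drives the norm of the gradient to its infimum. Our limit theorem assumes no Lipschitz condition, and the lengths of its moves need not be proportional to the residuals.

Several of our tools have precedents.

- Lemma 2 is classical for tables (Gale 1957), and for gradients it is a form of submodular duality (Edmonds 1970).
- Lemma 4 extends Lemma 1 of Pukelsheim and Simeone.
- The second trajectory in Lemma 5 is the play operator of hysteresis theory (Krasnosel'skiĭ and Pokrovskiĭ 1989).
- Lemma 6 uses the standard Lipschitz envelope of a convex function. Its sign property is related to the exchange properties of discrete convex analysis (Murota 2003).
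- The averaging of increments in Section 6 extends Lemma 2 of Pukelsheim and Simeone, and also underlies the work of Brossard and Leuridan. Our use of a finite set of speeds resembles the chain recurrence arguments of Conley (1978).

### 1.3. Section overview

Section 2 introduces residual systems and their cut values $\kappa(S)$. Section 3 defines fitting sequences and gives three examples. Section 4 proves our main result, Theorem 1: if the system is a gradient or the sequence is damped, then

$$\lim_{t\to\infty}f_t=\max_S\kappa(S).$$

Section 5 deduces (2), with an explicit error bound for Lipschitz links (Theorem 2). Section 6 extends the theorem of Gietl and Reffel to strictly increasing links and nondegenerate marginals (Theorem 3).

### 1.4. Notation

A set used as a subscript indicates summation, as in $F_S=\sum_{v\in S}F_v$. A subscript $+$ indicates summation over all indices, and a prime denotes the complement of a set. The indicator vector of $S$ is $1_S$, and $1_v=1_{\{v\}}$. We put $\operatorname{osc}x=\max_vx_v-\min_vx_v$ and $a^\pm=\max\{\pm a,0\}$. Inequalities between vectors, and the addition of a constant to a vector, are meant coordinatewise.

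## 2. Residual Systems

Let $N$ be a set of $n$ indices. A continuous map $F:\mathbb R^N\to\mathbb R^N$ is called a *residual system* when it has the following properties.

- *Balance:* $F_N(x)=0$ for all $x$.
- *Shift invariance:* $F(x+c)=F(x)$ for all $x$ and all constants $c$.
- *Substitution:* $F_v(x)$ is nonincreasing in $x_w$ whenever $w\ne v$.

Its *$L_1$-error* is

$$f(x)=\frac12\sum_v|F_v(x)|=\sum_vF_v^+(x)=\sum_vF_v^-(x)=\max_{S\subseteq N}\big(-F_S(x)\big).$$

The four expressions agree because of balance. For the same reason, $|\langle F(x),u\rangle|\le f(x)\operatorname{osc}u$ for every vector $u$.

**Lemma 1 (Comparison).** *If $y_v-x_v\ge y_w-x_w$ for all $v\in S$ and $w\in S'$, then $F_S(y)\ge F_S(x)$. In particular, $F_v(y)\ge F_v(x)$ wherever $y-x$ is maximal, and $F_v(y)\le F_v(x)$ wherever $y-x$ is minimal.*

**Proof.** After a shift we have $y\ge x$ on $S$ and $y\le x$ on $S'$. Pass from $x$ to $y$ in two stages. Lowering the coordinates in $S'$ cannot decrease $F_S$. Raising those in $S$ cannot increase $F_{S'}=-F_S$. The special cases are $S=\{v\}$ and $S'=\{v\}$. □

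Hence $F_v$ is nondecreasing in $x_v$. Moreover $F_S(L1_S)$ is nondecreasing in $L$, and is at least $F_S(x)$ once $L\ge\operatorname{osc}x$. We define the *cut values* and their maximum by

$$\kappa(S)=-\lim_{L\to\infty}F_S(L1_S)=-\sup_xF_S(x),\qquad \lambda=\max_{S\subseteq N}\kappa(S).$$

A cut value may be $-\infty$. Since $\kappa(\emptyset)=0$, we have $0\le\lambda<\infty$. Lemma 1 gives

$$F_S(L1_S)\le F_S(x)\le-\kappa(S)\qquad\text{whenever }\min_Sx-\max_{S'}x\ge L.\tag{3}$$

**Lemma 2 (Infimum).** *Every residual system satisfies $\inf_xf(x)=\lambda$.*

**Proof.** Clearly $f(x)\ge-F_S(x)\ge\kappa(S)$ for all $x$ and $S$.

For the converse fix $L>0$. Map $z\in[0,L]^N$ to the point of this cube nearest to $z-F(z)$. Brouwer's theorem provides a fixed point $z$. There $F_v(z)<0$ implies $z_v=L$, and $F_v(z)>0$ implies $z_v=0$.

If $f(z)>0$, both values occur. The ordered coordinates of $z$ then have a gap of length at least $L/n$. The set $S$ above this gap contains all indices with negative residual and none with positive residual. By (3),

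$$f(z)=-F_S(z)\le-F_S\big((L/n)1_S\big).$$

In either case $\inf f\le\max_S\big(-F_S((L/n)1_S)\big)$. Now let $L\to\infty$. □

When no solution exists, the parameters of a fitting procedure may leave every compact set. The next lemma shows that the system remains uniformly continuous there.

**Lemma 3 (Uniformity).** *For every constant $K>\lambda$, the modulus*

$$\omega(\eta)=\sup\big\{\|F(y)-F(x)\|_1:\ f(x)\le K,\ \|y-x\|_\infty\le\eta\big\}$$

*tends to zero as $\eta\to0$.*

**Proof.** Let $f(x^m)\le K$ and $y^m-x^m\to0$. It suffices to find a subsequence along which $F(y^m)-F(x^m)\to0$. Choose it so that the order of the coordinates of $x^m$ is fixed, and each gap between consecutive coordinates converges in $[0,\infty]$.

Let $\gamma_\alpha^m$ be the gaps that tend to infinity, and let $S_\alpha$ be the set of indices above gap $\alpha$. By (3), $F_{S_\alpha}(\gamma^m_\alpha1_{S_\alpha})\le K$, so $\kappa(S_\alpha)$ is finite. Given $\varepsilon>0$, choose $L>0$ with $F_{S_\alpha}(L1_{S_\alpha})\ge-\kappa(S_\alpha)-\varepsilon$ for all $\alpha$. Put

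$$u^m=\sum_\alpha(\gamma^m_\alpha-L-1)1_{S_\alpha}.$$

For large $m$, subtract the summands one at a time from $x^m$, and likewise from $y^m$. Throughout, the gap below each $S_\alpha$ stays at least $L$. By (3), subtracting summand $\alpha$ changes $F_{S_\alpha}$ by at most $\varepsilon$. By Lemma 1, it increases no residual in $S_\alpha$ and decreases none outside. It therefore changes $F$ by at most $2\varepsilon$ in the $L_1$-norm.

Up to shifts, $x^m-u^m$ and $y^m-u^m$ converge to the same point. Continuity at that point yields $\limsup_m\|F(y^m)-F(x^m)\|_1\le4n\varepsilon$. □

## 3. The Fitting Procedure

A *move* from $x$ to $\tilde x$ changes at most one coordinate $v$. It is *admissible* when $(\tilde x_v-x_v)F_v(\tilde x)\le0$. Thus $F_v\le0$ all along an admissible upward move, and $F_v\ge0$ all along an admissible downward move.

A sequence $x(0),x(1),\dots$ is a *fitting sequence* when there are $\theta\in(0,1)$ and an integer $R$ with the following properties.

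- The point $x(t+1)$ arises from $x(t)$ by a move of a coordinate $v=v(t)$, and
$$F_v\big(x(t+1)\big)=q_tF_v\big(x(t)\big)\qquad\text{with }0\le q_t\le1-\theta.$$
- Every index occurs among any $R$ consecutive terms of $v(0),v(1),\dots$.

The sequence is *exact* when all $q_t=0$, and *damped* when all $q_t\ge\theta$. If the equation for a move has several solutions, any of them may be taken. All these moves are admissible, because $F_v$ is nondecreasing in $x_v$. We write $f_t=f(x(t))$.

**Lemma 4 (Monotonicity).** *An admissible move of coordinate $v$, from $x$ to $\tilde x$, satisfies $f(\tilde x)\le f(x)$ and*

$$F_w^-(\tilde x)\ge F_w^-(x)-\big(f(x)-f(\tilde x)\big)\qquad\text{for all }w\ne v.$$

**Proof.** In an upward move, $F_v^+$ stays zero and no other residual increases. Hence $f=\sum_wF_w^+$ does not increase, and no $F_w^-$ with $w\ne v$ decreases.

In a downward move, $F_v^-$ stays zero and no other $F_w^-$ increases. The decrease of $f=\sum_wF_w^-$ is the sum of the individual decreases, and so bounds each of them. □

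**Example 1 (Tables).** Let $N$ be the disjoint union of $k$ rows and $\ell$ columns, jointly called *lines*. Given continuous nondecreasing links and real marginals with $r_+=s_+$, put

$$F_i(x)=b_{i+}(x)-r_i,\qquad F_j(x)=s_j-b_{+j}(x).$$

This is a residual system. It is the gradient of

$$g(x)=\sum_{i,j}\int_0^{x_i-x_j}\varphi_{ij}(\xi)\,d\xi-\sum_ir_ix_i+\sum_js_jx_j.$$

If $S$ consists of the rows $I$ and the columns $J$, then

$$-F_S(x)=r_I-s_J-b_{I\times J'}(x)+b_{I'\times J}(x).\tag{4}$$

Hence $\lambda$ is the right-hand side of (2).

**Example 2 (Two matroids).** Let $P$ and $Q$ be real $h\times n$ matrices of rank $h$. Assume that, in each of them, every column lies in some but not all column bases. Give the $h$-subsets $T\subseteq N$ probabilities proportional to $(\det P[T])^2e^{x_T}$, where $P[T]$ is the submatrix with columns $T$. Let $\pi_v(x)$ be the probability that $v\in T$. Define $\rho_v(x)$ in the same way from $(\det Q[T])^2e^{-x_T}$.

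By the Cauchy–Binet formula, $F=\pi-\rho$ is the gradient of

$$g(x)=\log\det\big(P\operatorname{diag}(e^{x})P^\top\big)+\log\det\big(Q\operatorname{diag}(e^{-x})Q^\top\big).$$

Balance and shift invariance are clear. For $w\ne v$, differentiation gives $\partial\pi_v/\partial x_w=-\Pi_{vw}^2$, where $\Pi$ is the orthogonal projector onto the row space of $P\operatorname{diag}(e^{x/2})$. Similarly $\partial\rho_v/\partial x_w\ge0$. So $F$ is a residual system. The exact move adds to $x_v$ the amount

$$\frac12\log\frac{\rho_v(1-\pi_v)}{\pi_v(1-\rho_v)}.$$

At $x=L1_S$ with $L\to\infty$, the first distribution concentrates on the bases that meet $S$ most, and the second on those that meet it least. Thus $\kappa(S)=h-\operatorname{rank}P[S]-\operatorname{rank}Q[S']$. By the matroid intersection theorem (Edmonds 1970), $h-\lambda$ is the largest size of a column set that is independent in both matrices.

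**Example 3 (A ring).** Let $F_v(x)=x_v-x_{v-1}$, with $v=1,2,3$ and indices taken modulo three. This residual system is not a gradient. It has $\lambda=0$, since $F(0)=0$. Exact moves in the order $3,2,1$ give

$$(0,1,0)\to(0,1,1)\to(0,0,1)\to(1,0,1).$$

One round interchanges zeros and ones. The sequence is therefore periodic, with $f_t=1>\lambda$ for all $t$.

## 4. The Limit of the $L_1$-Error

Example 3 shows that a fitting sequence need not approach the error $\lambda$. We show that damping restores this property, and that gradients need no damping. Each case has its own lemma. The first says that a point of small error can be carried along at bounded distance, however far the sequence travels.

**Lemma 5 (Shadow).** *For every fitting sequence and every $\mu>\lambda$ there are $L>0$ and points $z(t)$ such that*

$$x(t)\le z(t)\le x(t)+L,\qquad f\big(z(t)\big)\le\mu,$$

*and $z(t+1)$ is the point of the box $[x(t+1),x(t+1)+L]$ nearest to $z(t)$.*

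**Proof.** Lemma 2 provides $z(0)$ with $f(z(0))\le\mu$. Shift it and choose $L$ so that it lies in the first box. Define the later points by the stated rule. At time $t$, only the coordinate $v=v(t)$ can change.

If $z_v$ rises, then $x_v$ has risen and $z_v(t+1)=x_v(t+1)$. So $z(t+1)-x(t+1)$ is minimal at $v$, and Lemma 1 gives $F_v(z(t+1))\le F_v(x(t+1))\le0$.

If $z_v$ falls, then $x_v$ has fallen and the difference is maximal at $v$. This gives $F_v(z(t+1))\ge F_v(x(t+1))\ge0$.

All moves of $z$ are therefore admissible, and Lemma 4 applies. □

Now suppose that $F=\nabla g$. Balance makes $g$ shift-invariant. With $S_c=\{v:y_v-x_v>c\}$, balance and Lemma 1 give

$$\langle F(y)-F(x),y-x\rangle=\int_{-\infty}^\infty\big(F_{S_c}(y)-F_{S_c}(x)\big)\,dc\ge0.$$

Hence $g$ is convex. It is unbounded below when $\lambda>0$, so we measure progress by a different function. For $\mu>\lambda$ put

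$$G(x)=\inf_z\big(g(z)+\mu\operatorname{osc}(z-x)\big),\qquad V(x)=g(x)-G(x)\ge0.$$

**Lemma 6 (Envelope).** *The function $G$ is finite, convex and differentiable. The function $V$ and its gradient $p=\nabla V$ have the following properties.*

(i) *Each $p_v(x)$ lies between $0$ and $F_v(x)$. Hence admissible moves do not increase $V$.*

(ii) *We have $p_N(x)=0$ and $\|p(x)\|_1\ge2(f(x)-\mu)$.*

(iii) *Let $\omega$ be the modulus of Lemma 3 for some $K\ge\max\{\mu,f(x)\}$. Then, for all $w$ and all $\eta>0$,*
$$|V(x\pm\eta1_w)-V(x)\mp\eta p_w(x)|\le\eta\,\omega(\eta).$$

(iv) *If $f(y)\le\mu$, then $V(x)\le g(x)-g(y)-\langle F(y),x-y\rangle$.*

**Proof.** I. For all $y$ and $z$, convexity gives

$$g(z)+\mu\operatorname{osc}(z-x)\ge g(y)+\langle F(y),x-y\rangle+\big(\mu-f(y)\big)\operatorname{osc}(z-x).$$

This proves (iv). By Lemma 2 we may choose $y$ with $f(y)<\mu$. The left-hand side is shift-invariant in $z$ and tends to infinity with $\operatorname{osc}z$, so its infimum is attained. As a partial minimum of a jointly convex function, $G$ is convex.

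II. Let $z$ be a minimizer for $x$, and let $\zeta$ be a subgradient of $G$ at $x$. Using $z+u$ as a candidate for $x+u$, we get

$$\langle\zeta,u\rangle\le G(x+u)-G(x)\le g(z+u)-g(z).\tag{5}$$

Hence $\zeta=F(z)$, the function $G$ is differentiable at $x$, and $p(x)=F(x)-F(z)$.

Minimality also gives $g(z+\eta1_S)-g(z)\ge-\mu\eta$ for all $S$ and $\eta>0$. Thus $f(z)\le\mu$, and (ii) follows. For $u=\pm\eta1_w$, the first-order remainders of $g$ at $x$ and at $z$ lie in $[0,\eta\omega(\eta)]$. By (5), so does the remainder of $G$ at $x$. This proves (iii).

III. If $z-x$ is maximal at $v$, Lemma 1 gives $F_v(z)\ge F_v(x)$. Otherwise a small increase of $z_v$ does not increase $\operatorname{osc}(z-x)$, and minimality forces $F_v(z)\ge0$. In both cases $F_v(z)\ge\min\{0,F_v(x)\}$. Symmetrically, $F_v(z)\le\max\{0,F_v(x)\}$.

So $F_v(z)$ lies between $0$ and $F_v(x)$, and the same is true of $p_v(x)$. Along an admissible move, the derivative of $V$ in the direction of motion is therefore nonpositive. □

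**Theorem 1 (Limit).** *Let $x(t)$ be a fitting sequence of a residual system $F$. Suppose that the sequence is damped, or that $F$ is a gradient. Then*

$$\lim_{t\to\infty}f_t=\max_{S\subseteq N}\kappa(S).$$

**Proof.** By Lemmas 2 and 4, the errors decrease to a limit $f_\infty\ge\lambda$. Fix $\mu>\lambda$, and let $\omega$ be the modulus for $K=\max\{\mu,f_0\}$. It suffices to show that $f_\infty\le\mu$.

I. *Damped sequences.* Take $L$ and $z(t)$ from Lemma 5. Fix $\varepsilon>0$ and choose, in this order,

- a number $\eta>0$ with $\omega(\eta)<\theta\varepsilon$;
- an integer $M>n(L/\eta+1)$;
- a time $T$ with $f_T-f_\infty<\theta^{MR}\varepsilon$.

We work in the window $T\le t\le T+MR$. Call $e_v(t)=F_v^-(x(t))$ the *deficit* of $v$, and $z_v(t)-x_v(t)\in[0,L]$ its *lag*. An upward move of length $\Delta$ replaces the lag by $(\text{lag}-\Delta)^+$.

Damping and Lemma 4 give $e_v(t+1)\ge\theta e_v(t)-(f_t-f_{t+1})$ for every $v$. Hence

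$$e_v(t')\ge\theta^{t'-t}e_v(t)-(f_t-f_{t'})\qquad\text{for }t\le t'.$$

By the choice of $T$, a deficit that is at least $\varepsilon$ at some time in the window stays positive for the rest of it. During that period its coordinate never moves down, and its lag never increases.

Suppose that at each of the times $T,T+R,\dots,T+(M-1)R$ some index has positive lag and deficit at least $2\varepsilon$. This index is moved within the next $R$ moves. By Lemma 4, its deficit is still at least $\varepsilon$ when the first such move begins. The move changes its residual by at least $\theta\varepsilon$, and so is longer than $\eta$. The lag therefore drops by at least $\eta$, or to zero. Each index can serve in this way at most $L/\eta+1$ times, which contradicts the choice of $M$.

So there is a time $t$ at which every index with deficit at least $2\varepsilon$ has lag zero. At such an index $z(t)-x(t)$ is minimal, and Lemma 1 gives $e_v(t)\le F_v^-(z(t))$. Summing over all indices, we obtain

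$$f_\infty\le f_t\le f\big(z(t)\big)+2n\varepsilon\le\mu+2n\varepsilon.$$

Since $\varepsilon$ was arbitrary, $f_\infty\le\mu$.

II. *Gradients.* The values $V(x(t))$ are nonnegative and nonincreasing. Their decrements $\varepsilon_t=V(x(t))-V(x(t+1))$ therefore tend to zero. We claim that

$$p_{v(t)}\big(x(t)\big)\to0\qquad\text{and}\qquad p\big(x(t+1)\big)-p\big(x(t)\big)\to0.\tag{6}$$

Fix $\eta>0$ with $\omega(\eta)<\infty$, and put $\beta_t=2\omega(\eta)/\theta+\varepsilon_t/\eta$. Write $x=x(t)$, $\tilde x=x(t+1)$ and $v=v(t)$. Consider first an upward move. Then $p_v(x)\le0$ and $p_v(\tilde x)\le0$.

If the move is shorter than $\eta$, then $|p_v(x)|\le|F_v(x)|\le\omega(\eta)/\theta$. Otherwise $x+\eta1_v$ lies on the move, so that $V(x+\eta1_v)\ge V(x)-\varepsilon_t$. Lemma 6(iii) then gives $p_v(x)\ge-\omega(\eta)-\varepsilon_t/\eta$. In both cases

$$|p_v(x)|\le\beta_t,\qquad p_v(\tilde x)-p_v(x)\le\beta_t.$$

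Now let $w\ne v$. Substitution gives $F_v(\tilde x+\eta1_w)\le F_v(\tilde x)\le0$. So the parallel move from $x+\eta1_w$ to $\tilde x+\eta1_w$ is admissible too, and

$$V(\tilde x+\eta1_w)\le V(x+\eta1_w).$$

Expanding both sides by Lemma 6(iii), we find

$$p_w(\tilde x)-p_w(x)\le2\omega(\eta)+\varepsilon_t/\eta\le\beta_t.$$

All coordinates of $p(\tilde x)-p(x)$ are thus at most $\beta_t$. Since they sum to zero, $\|p(\tilde x)-p(x)\|_\infty\le n\beta_t$.

For a downward move, the same argument with the displacements $-\eta1_v$ and $-\eta1_w$ gives the same bounds on $|p_v(x)|$ and $\|p(\tilde x)-p(x)\|_\infty$. A move of length zero has $F_v(x)=0$, and the bounds are trivial. Letting $t\to\infty$ and then $\eta\to0$ proves (6).

Every index is moved within any $R$ consecutive moves. Hence (6) implies $p(x(t))\to0$, and Lemma 6(ii) yields $f_\infty\le\mu$. □

In Example 2, cyclic exact moves therefore make $h-f_t$ increase to the largest size of a common independent set.

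## 5. Alternate Fitting of Tables

We return to Example 1. A marginal is *attainable* when its line can be fitted by changing the parameter of that line alone. The range of a line sum does not depend on the other parameters, so this is a condition on the input. It holds whenever the marginal lies strictly between the sums of the lower and of the upper bounds of its cells.

From now on $t$ counts *steps*, as in the IPF procedure. Starting from any $x(0)$, odd steps fit all rows and even steps fit all columns. The table after step $t$ is $B(t)=\big(b_{ij}(x(t))\big)$.

**Theorem 2 (Tables).** *Let the links be continuous and nondecreasing, and let the marginals be attainable, with $r_+=s_+$. Then the errors $f_t$ decrease to the limit (2).*

*Suppose in addition that the links are Lipschitz, with constants summing to $c>0$. Then, for every $y\in\mathbb R^N$ and every $t\ge1$,*

$$f_t\le f(y)+\sqrt{\frac{c\,D(y)}{2t}},\qquad D(y)=g\big(x(0)\big)-g(y)-\big\langle F(y),x(0)-y\big\rangle.$$

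**Proof.** I. Moving one row does not change the residual of another row, and likewise for columns. A step can thus be carried out as $k$ or $\ell$ exact moves. This gives a fitting sequence of a gradient system, with $R=k+\ell$, and Theorem 1 applies.

II. Take $\mu>f(y)$ in Lemma 6, and let $x=x(t)$ with $t\ge1$. By Lemma 6(i), the vector $p=p(x)$ vanishes on the lines just fitted. Let $c_v$ be the sum of the Lipschitz constants in line $v$. If $p_v\ne0$, then $c_v>0$, and the next step moves $x_v$ by at least $|F_v(x)|/c_v\ge|p_v|/c_v$ in the direction of $-p_v$.

Put $u_v=-p_v/c_v$ for these lines, and $u_v=0$ otherwise. Then $x(t+1)$ is reached from $x+u$ by admissible moves. The convexity of $G$ and the Cauchy–Schwarz inequality give

$$V\big(x(t+1)\big)\le V(x+u)\le V(x)+\langle p,u\rangle+\frac12\sum_vc_vu_v^2\le V(x)-\frac{\|p\|_1^2}{2c}.$$

We sum over the times $1,\dots,t$, and use Lemma 6(ii), Lemma 6(iv) and the monotonicity of the errors. This yields

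$$\frac{2t}{c}\big((f_t-\mu)^+\big)^2\le V\big(x(0)\big)\le D(y).$$

Finally let $\mu$ decrease to $f(y)$. □

Three cases of (2) deserve mention.

- *Proportional fitting.* For $\varphi_{ij}(\xi)=a_{ij}e^\xi$, the cut value is $-\infty$ unless $J\supseteq J_A(I)$. The best choice is $J=J_A(I)$, which gives (1).
- *Bounded cells.* For links with bounds $0$ and $\overline b_{ij}$, such as truncated exponential or logistic links, the limit is
$$\max_I\Big(r_I-\sum_j\min\{s_j,\overline b_{I\times\{j\}}\}\Big).$$
- *Signed weights.* Take $a_{ij}e^\xi$ for $a_{ij}\ge0$ and $a_{ij}e^{-\xi}$ for $a_{ij}<0$, as in Junius and Oosterhaven (2003). The limit is the maximum of $r_I-s_J$ over all pairs with no positive weight in $I\times J'$ and no negative weight in $I'\times J$.

## 6. Accumulation Points

We finally turn from the errors to the tables themselves. A marginal is *degenerate* when it equals a line sum obtained by putting every cell of its line at a finite bound, $\underline b_{ij}$ or $\overline b_{ij}$. Each line has only finitely many degenerate values. For proportional fitting and for signed weights, the only one is zero.

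**Theorem 3 (Accumulation Points).** *Let every link be continuous, and either strictly increasing or constant. Let the marginals be attainable and nondegenerate, with $r_+=s_+$. Then the even-step tables $B(2m)$ converge, and so do the odd-step tables $B(2m+1)$. The increments $x(2m+2)-x(2m)$ converge to a vector $\chi$, and the set $S=\{v:\chi_v>0\}$ has $\kappa(S)=\lambda$.*

**Proof.** I. *Boundedness.* Let $E$ be the set of cells with strictly increasing links. Every line contains such a cell, since otherwise its attainable marginal would be degenerate.

The tables are bounded. Indeed, if $x_i\ne x_j$, choose an upper level set $U$ of $x$ containing exactly one of $i$ and $j$. By (4), $F_U(x)-F_U(0)$ is a sum of nonnegative terms, one of which is $|b_{ij}(x)-b_{ij}(0)|$. This term is therefore at most $f(x)+f(0)$.

Put $d^m_{ij}=x_i(2m)-x_j(2m)$ and $\delta^m=x(2m+2)-x(2m)$. For $m\ge1$ we have

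$$\sum_j\varphi_{ij}(d^m_{ij}+\delta^m_i)=r_i,\qquad\sum_i\varphi_{ij}(d^m_{ij})=s_j,\qquad d^{m+1}_{ij}=d^m_{ij}+\delta^m_i-\delta^m_j.\tag{7}$$

Call a number a *strict mean* of a finite nonempty family when it equals all members, or lies strictly between the smallest and the largest. Subtracting consecutive instances of (7) shows:

(∗) The row increment $\delta_i^{m+1}$ is a strict mean of the $\delta_j^m$ over the neighbors $j$ of $i$. The column increment $\delta_j^m$ is a strict mean of the $\delta_i^m$ over the neighbors $i$ of $j$.

Here neighbors are lines joined by a cell of $E$. It follows that the increments are bounded.

II. *Limit orbits.* We let the $d_{ij}$ range over the compact space $[-\infty,\infty]$. A *limit orbit* is a two-sided sequence $(\hat d^\tau,\hat\delta^\tau)$, $\tau\in\mathbb Z$, that is the pointwise limit of $(d^{m_a+\tau},\delta^{m_a+\tau})$ along some $m_a\to\infty$. By diagonal selection, every sequence $m_a\to\infty$ has a subsequence that produces a limit orbit. Pointwise limits of time shifts of a limit orbit are again limit orbits.

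In a limit orbit, each $\hat d_{ij}^\tau$ is either finite for all $\tau$, or has the same infinite value for all $\tau$. Call a cell *active* when it lies in $E$ and the first case holds. Since the tables are bounded, every other cell sits permanently at one finite bound.

The equations (7) pass to the limit. By nondegeneracy, every line has an active cell. Hence (∗) holds in every limit orbit, with neighbors now joined by active cells. The connected components of this graph are called *blocks*.

III. *Steady blocks.* A block is *steady*, with *speed* $c$, when all its increments equal $c$ at all times. Its *pattern* consists of its lines, its active cells, and the bounds taken by the other cells in its lines. We claim that the pattern of a steady block determines its speed and the differences $\hat d_{ij}$ on its active cells.

These differences have the form $y_i-y_j$, because the block is connected. Let $(y,c)$ and $(\tilde y,\tilde c)$ belong to the same pattern, and put $u=\tilde y-y$. By (7), each $u_j$ is a strict mean of the neighboring $u_i$, and each $u_i+\tilde c-c$ is a strict mean of the neighboring $u_j$. At a row with largest $u_i$ this gives $\tilde c\le c$. By symmetry $\tilde c=c$. Strictness and connectedness now force $u$ to be constant, which proves the claim.

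There are finitely many patterns. So the set $\Sigma$ of speeds of steady blocks, taken over all limit orbits, is finite.

IV. *Two maximum principles.* Let $C$ be a block of a limit orbit.

(a) *If all increments in $C$ are at most $M$ at all times, and one of them equals $M$, then $C$ is steady with speed $M$.*

By (∗), an increment equal to $M$ forces the same value on all increments of which it is a mean. Applying this twice, we see that the same line had increment $M$ one round earlier, and hence at all earlier times. By connectedness, all increments in $C$ equal $M$ at all sufficiently early times. Then (∗) carries this value forward to all times.

(b) *The maximum of $\hat\delta^\tau$ over $C$ is nonincreasing in $\tau$, and its limit $M'$ as $\tau\to\infty$ belongs to $\Sigma$.*

Monotonicity follows from (∗). Take a pointwise limit of shifts of the orbit by times tending to infinity. In the new limit orbit, $C$ is a union of blocks, and the maximum increment over $C$ equals $M'$ at all times. By (a), one of these blocks is steady with speed $M'$.

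V. *Convergence of the increments.* We proceed from the fastest lines to the slowest. Let $W$ be a nonempty set of lines, and put $M=\max_{v\in W}\limsup_m\delta_v^m$. Assume that the increments of all lines outside $W$ converge to limits greater than $M$. This holds vacuously for $W=N$.

The parameters outside $W$ separate from those in $W$ at a linear rate. So every block of a limit orbit that meets $W$ lies inside $W$, and its increments are at most $M$.

Take $v\in W$ with $\limsup_m\delta_v^m=M$, and suppose that $\delta_v^m$ does not converge. Choose $c$ with

$$\liminf_m\delta_v^m<c<M,\qquad[c,M)\cap\Sigma=\emptyset.$$

Choose $m_a'\to\infty$ with $\delta_v^{m_a'}\to M$. Let $m_a$ be the last round before $m_a'$ in which the increment of $v$ is less than $c$. Then $m_a\to\infty$. Pass to a limit orbit along a subsequence of the $m_a$, and let $C$ be the block of $v$.

We have $\hat\delta_v^0\le c<M$. By (a), no increment in $C$ ever equals $M$. Consequently $m_a'-m_a\to\infty$, and so $\hat\delta_v^\tau\ge c$ for all $\tau\ge1$. The limit $M'$ in (b) then lies in $[c,M)$, contrary to the choice of $c$.

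Hence $\delta_v^m\to M$. Remove from $W$ all lines with upper limit $M$. If any lines remain, they satisfy the inductive assumption. After finitely many stages we obtain $\delta^m\to\chi$.

VI. *Convergence of the tables.* If $\chi_i\ne\chi_j$, then $d_{ij}^m$ tends to $+\infty$ or to $-\infty$. Hence $\chi$ is constant on every block, and all blocks of all limit orbits are steady.

By part III, the bounded sequence $B(2m)$ has only finitely many accumulation points. Since $\hat d^1=\hat d^0$ in every limit orbit, we also have $B(2m+2)-B(2m)\to0$. Together these facts imply that $B(2m)$ converges to a table $B$. For cells in $E$, strict monotonicity shows that $d_{ij}^m$ converges in $[-\infty,\infty]$. So the bounded odd-step entries $\varphi_{ij}(d_{ij}^m+\delta_i^m)$ converge as well.

The columns of $B$ are fitted. Every row has an active cell, so (7) shows that $r_i-b_{i+}$ has the sign of $\chi_i$. For $S=\{v:\chi_v>0\}$ this gives $\lim_tf_t=-\lim_mF_S(x(2m))$. If $S$ is empty or equal to $N$, this value is $0=\kappa(S)$. Otherwise the gap between $S$ and $S'$ tends to infinity, and (3) shows that the value is again $\kappa(S)$. By Theorem 2, $\kappa(S)=\lambda$. □

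We do not know whether the convergence of the tables in Theorem 3 persists for degenerate marginals. Theorems 1 and 2 need no such restriction.
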